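# POLYNOMIAL TIME APPROXIMATION OF FINITE HORIZON CONTROL FOR LAZY AND CONTINUOUS TIME MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

We study finite Markov decision processes with time-independent data and nonnegative rewards. The horizon $T$ is written in binary and transitions may be arbitrarily rare. We show that the optimal value $V$ can be approximated within $\delta(V+\rho)$ in time polynomial in the size of the data, $\log T$, $\log(1/\rho)$ and $1/\delta$ in three cases: the holding probabilities are bounded below, the value is monotone in the horizon (as in time-bounded reachability), or time is continuous. No discounting or mixing hypothesis is used. Unless P = NP, the discrete time hypotheses cannot both be dropped, and $1/\delta$ cannot be replaced by $\log(1/\delta)$ under either of them. The proof rests on a general inequality: the averaged iteration of any max-norm nonexpansive map in $N$ dimensions moves at step $t$ by $O(N/t)$ times the diameter of its orbit. For $t\ge N^2$ this order is best possible.

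**1. Introduction.** Our aim is to compute, for an arbitrary time $T$, the largest or smallest probability that a controlled Markov chain is in a given set at time $T$, with an effort polynomial in $\log T$. More generally, we compute optimal expected rewards over the horizon $T$.

The question comes from Tsitsiklis [19]. He considered chains whose one-step probabilities may vary in time between constant multiples of powers of a small parameter $\epsilon$. He determined their $T$-step probabilities up to unspecified constant factors, by moving from each time scale to the next slower one. Finding the *best* bounds for such a class is a finite horizon control problem, in which the controller picks the one-step probabilities.

For controlled chains in general, the complexity of the problem with a binary horizon was left open in [15], and its exact version was later shown to be EXPTIME-complete [3]. The general approximation methods with guaranteed error that we know of need time proportional to a power of the horizon or of a contraction time. Both can be exponential in the input length when transitions are rare.

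We give a fully polynomial approximation scheme for processes with nonnegative rewards. It applies if the holding probabilities are bounded below, if the value is monotone in the horizon, or if time is continuous. The error is relative for all values above a threshold $\rho$, and the running time is polynomial in $\log(1/\rho)$. Probabilities as small as a power of $\epsilon$ are therefore obtained together with their constants.

The method is to show that, at horizon $t$, the optimal value needs a time of order $t/N$ to change appreciably, where $N$ is the number of states. This holds however fast or slow the individual transitions are. The horizon may therefore be randomized slightly, and a problem with a randomized horizon is a sequence of discounted problems. In this way the horizon can be doubled at polynomial cost.

In §2 we prove the bound on the rate of change, first for arbitrary nonexpansive maps and then in a relative form. In §3 we use it to pass from one time scale to the next. In §4 we obtain the approximation schemes, near-optimal policies, and a reduction of finite horizon stochastic games to discounted ones under the same hypotheses. In §5 we show which features of the result cannot be improved.

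**2. The rate of change of the optimal value.** We write $\|\cdot\|$ for the maximum norm and $\mathbf 1$ for the vector of ones. Inequalities and logarithms of vectors are taken entry by entry.

The states are $1,\dots,N$. Each state $i$ has finitely many actions $a$, with rewards $r_i(a)\ge0$ and transition probabilities $p_{ij}(a)$. There is a terminal reward vector $f\ge0$. Let

$$F_i(x)=\operatorname*{opt}_a\Big\{r_i(a)+\sum_jp_{ij}(a)x(j)\Big\},\qquad V_t=F^t(f).\tag{2.1}$$

In a *decision process*, "opt" is the maximum at all states or the minimum at all states. In a *game*, $a$ is a pair of actions and "opt" is the value of the resulting matrix game. In both cases $V_t$ is the optimal value for the horizon $t$.

The map $F$ is nonexpansive for $\|\cdot\|$, commutes with adding a multiple of $\mathbf 1$, and satisfies

$$0\le y\le cx,\quad c\ge1\quad\Longrightarrow\quad 0\le F(y)\le cF(x).\tag{2.2}$$

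For positive vectors let $d(x,y)=\|\log x-\log y\|$. This is Thompson's metric [11]. Any map of the positive vectors into themselves that satisfies (2.2) is nonexpansive for $d$.

We will need one of the following two assumptions.

*Assumption H (holding).* There is a $\theta\in(0,1)$ such that $p_{ii}(a)\ge\theta$ for all $i$ and $a$.

*Assumption M (monotonicity).* Either $F(f)\ge f$ or $F(f)\le f$. When this assumption is used, we put $\theta=1$ in all bounds.

Assumption M holds whenever $f=0$. It also holds for the probability of reaching an absorbing set within the horizon, and for the probability of avoiding it.

With control, orders of magnitude need not be powers of $\epsilon$. Suppose that at state 1 we may wait or try to move to state 2, each try succeeding with probability $1/2$. Suppose also that state 2 leaks with probability $\epsilon$ into an absorbing state. With $s\ge2$ planned tries, the least probability of not finishing in state 2 is of order $2^{-s}+\min\{1,\epsilon s\}$. The optimum for large $T$ is thus of order $\epsilon\log(1/\epsilon)$. For this reason we look for estimates that do not refer to a small parameter at all.

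**LEMMA 2.1.** *If $Z\subset\mathbb R$ is nonempty and has at most $n$ points, then $\int_0^W\operatorname{dist}(\lambda,Z)\,d\lambda\ge W^2/(4n)$.*

PROOF. The points within distance $s$ of $Z$ have measure at most $2ns$. The integral is therefore at least $\int_0^{W/2n}(W-2ns)\,ds$. ■

The next result is the basis of the paper. It involves no probabilistic structure.

**PROPOSITION 2.1.** *Let $C\subset\mathbb R^N$ be convex, let $G:C\to C$ be nonexpansive for $\|\cdot\|$, and let $0<\theta<1$. Let $z_0\in C$ and $z_{t+1}=\theta z_t+(1-\theta)G(z_t)$. For $T\ge1$, let $\Delta$ be the diameter of $\{z_0,\dots,z_{T+1}\}$. Then*

$$\|z_{T+1}-z_T\|\le\frac{4N\Delta}{\theta T}.\tag{2.3}$$

PROOF. Let $W=\|z_{T+1}-z_T\|$, which we may assume positive. By nonexpansiveness, $\|z_{t+1}-z_t\|\ge W$ for $t\le T$. For $\lambda\in(0,W)$ define

$$\mu_\lambda(t)=\max_{t\le u\le T+1}\big\{\|z_u-z_t\|-\lambda(u-t)\big\}\in[0,\Delta].\tag{2.4}$$

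Fix $t<T$ and write $\mu=\mu_\lambda(t)$, $\mu'=\mu_\lambda(t+1)$. Since $\mu'\ge W-\lambda>0$, the maximum defining $\mu'$ is attained at some $u=t+1+h$ with $h\ge1$. Choose a coordinate $i$ and a sign $\sigma$ such that

$$\sigma\big(z_u(i)-z_{t+1}(i)\big)=\mu'+\lambda h,\tag{2.5}$$

and put $w=\sigma(z_{t+1}(i)-z_t(i))$. Using the same $u$ in the definition of $\mu$ gives

$$\mu-\mu'\ge w-\lambda.\tag{2.6}$$

Using $u-1$ in the definitions of $\mu$ and $\mu'$ gives

$$\|z_{u-1}-z_t\|\le\mu+\lambda h,\qquad \|z_{u-1}-z_{t+1}\|\le\mu'+\lambda(h-1).\tag{2.7}$$

We now express $z_u$ and $z_{t+1}$ in (2.5) through their predecessors:

$$\begin{aligned}\mu'+\lambda h&\le\theta\sigma\big(z_{u-1}(i)-z_t(i)\big)+(1-\theta)\|z_{u-1}-z_t\|\\&\le\theta\big(w+\mu'+\lambda(h-1)\big)+(1-\theta)(\mu+\lambda h).\end{aligned}$$

Hence $(1-\theta)(\mu-\mu')\ge\theta(\lambda-w)$. Together with (2.6), this gives $\mu-\mu'\ge\theta|w-\lambda|$.

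Let $Z_t=\{|z_{t+1}(j)-z_t(j)|:1\le j\le N\}$. This set contains $|w|$ and does not depend on $\lambda$. Since $\lambda>0$, we have shown that

$$\mu_\lambda(t)-\mu_\lambda(t+1)\ge\theta\operatorname{dist}(\lambda,Z_t).\tag{2.8}$$

Sum over $t=0,\dots,T-1$ and integrate over $\lambda\in(0,W)$. Lemma 2.1 yields $\Delta W\ge T\theta W^2/(4N)$. ■

**COROLLARY 2.1.** (i) *Under Assumption H, if $r=0$ and $0\le f\le\mathbf 1$, then $\|V_{t+1}-V_t\|\le4N/(\theta t)$ for all $t\ge1$.*

(ii) *Every Markov generator $Q$ on $N$ states satisfies $t\|Qe^{tQ}x\|\le8N\|x\|$ for all $x$ and all $t>0$.*

PROOF. For (i), the map $(F-\theta I)/(1-\theta)$ is again of the form (2.1), and the orbit stays in $[0,1]^N$. For (ii), let $q>0$ bound the total jump rates. Apply (2.3) to the iteration of $I+(t/T)Q$, with $\theta=1-qt/T$ and $\Delta\le2\|x\|$, and let $T\to\infty$. ■

The order $N/t$ is attained already without control.

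**PROPOSITION 2.2.** *For $N\ge3$ and $t\ge N^2$, there are a stochastic $N\times N$ matrix $P$ with diagonal entries at least $1/2$ and a vector $x$ with $\|x\|=1$ such that $\|P^{t+1}x-P^tx\|\ge N/(40t)$.*

PROOF. Let $P$ move one step around a cycle of length $N$ with probability $a=N^2/(2\pi^2t)$, and hold otherwise. Put $\omega=e^{2\pi\sqrt{-1}/N}$, $\nu=1+a(\omega-1)$ and $x(j)=\operatorname{Re}\omega^j$. The entries of $P^{t+1}x-P^tx$ are $\operatorname{Re}(\nu^t(\nu-1)\omega^j)$, and one of them is at least $|\nu|^t|\nu-1|/2$. We have

$$|\nu|^2=1-4a(1-a)\sin^2(\pi/N)\ge1-2/t,$$

so $|\nu|^t\ge1/4$. Also $|\nu-1|\ge4a/N$. The norm is therefore at least $N/(4\pi^2t)$. ■

To treat small probabilities we need a relative form of Proposition 2.1. For the rest of this section and in §§3–4, fix a horizon $T$ and a threshold $\rho\in(0,1)$, and let

$$x_t=V_t+\rho\mathbf 1=F^t(f+\rho\mathbf 1).$$

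Choose a positive integer $\Lambda$, of the smallest possible order, such that

$$\rho e^\Lambda\ge\rho+\|f\|+(T+1)\max_{i,a}r_i(a),$$

and put $K=\lceil22N\Lambda/\theta\rceil$. The entries of $x_0,\dots,x_{T+1}$ lie in $[\rho,\rho e^\Lambda]$.

**PROPOSITION 2.3.** *Under Assumption H or Assumption M,*

$$d(x_{t+1},x_t)\le K/t,\qquad K<t\le T.\tag{2.9}$$

PROOF. Let $z_t=\log x_t$. The numbers $\|z_{t+1}-z_t\|$ are nonincreasing, by (2.2).

Under Assumption M, each coordinate of $z_t$ is monotone in $t$. Thus $\sum_{s\le t}\|z_{s+1}-z_s\|\le N\Lambda$, and (2.9) follows.

Under Assumption H it is enough to prove (2.9) at $t=T$, since the same $\Lambda$ serves for shorter horizons. Let $W=\min\{1,\|z_{T+1}-z_T\|\}$ and $\lambda\in(0,W)$. For $t<T$, define $\mu,\mu',u,h,i,\sigma,w$ and $Z_t$ as in the proof of Proposition 2.1. Relations (2.5)–(2.7) remain valid. We claim that

$$\mu-\mu'\ge(\theta/e)\operatorname{dist}\big(\lambda,Z_t\cup\{0\}\big).\tag{2.10}$$

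If $w\ge\lambda$, this follows from (2.6). So suppose that $w<\lambda$. The map $H=F-\theta I$ satisfies (2.2), and $H(x_s)=x_{s+1}-\theta x_s$.

If $\sigma=+1$, then (2.5) and (2.7) give

$$\begin{aligned}e^{\mu'+\lambda h}(1-\theta e^{-\lambda})\,x_{t+1}(i)&\le H_i(x_{u-1})\le e^{\mu+\lambda h}H_i(x_t)\\&=e^{\mu+\lambda h}(1-\theta e^{-w})\,x_{t+1}(i).\end{aligned}$$

Both brackets are therefore positive. On $[w,\lambda]$, the function $\log(1-\theta e^{-s})$ has derivative at least $\theta e^{-s}\ge\theta/e$. Hence $\mu-\mu'\ge(\theta/e)(\lambda-w)$.

If $\sigma=-1$, the same relations give

$$\begin{aligned}(1-\theta e^{w})\,x_{t+1}(i)=H_i(x_t)&\le e^{\mu+\lambda h}H_i(x_{u-1})\\&\le e^{\mu-\mu'}(1-\theta e^{\lambda})\,x_{t+1}(i).\end{aligned}$$

The last bracket is nonnegative because $H\ge0$. Since $w<\lambda$, the first bracket is positive, and then so is the last. Consequently,

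$$\mu-\mu'\ge\log\frac{1-\theta e^w}{1-\theta e^\lambda}\ge\theta(e^\lambda-e^w)\ge\theta\big(\lambda-\max\{w,0\}\big).$$

This proves (2.10) in both cases. Summing and integrating as before, we obtain

$$W\le\frac{4e(N+1)\Lambda}{\theta T}\le\frac KT<1.$$

Thus $W=d(x_{T+1},x_T)$, and the result follows. ■

We compare Proposition 2.1 with earlier work. The iteration is that of Krasnoselskii and Mann. For self-maps of a bounded convex set in any normed space, its steps are $O(t^{-1/2})$ [2, 7], and the optimal constant is known [5]. That rate cannot be improved even in the Euclidean plane, as a rotation through the angle $t^{-1/2}$ shows. For the maximum norm, bounded orbits of nonexpansive maps are known to approach periodic orbits [11], but that theory gives no uniform rate.

Propositions 2.1 and 2.2, together with [7], determine the worst case for self-maps of $[-1,1]^N$ with $\theta=1/2$ and $N\ge3$. It is of order $\min\{t^{-1/2},N/t\}$. (For $9\le t<N^2$, use a cycle of length $\lfloor\sqrt t\rfloor$.) The closest relative of Proposition 2.3 that we know is Yao's bound on the growth of an absorption time density in an uncontrolled chain [20].

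**3. Passing from one time scale to the next.** For an integer $\tau\ge1$, let $\gamma=\tau/(\tau+1)$. For a positive vector $y$, let $J_\tau(y)$ be the unique solution $u$ of

$$u=(1-\gamma)y+\gamma F(u).\tag{3.1}$$

This is the optimal value for a geometrically distributed horizon with mean $\tau$ and terminal reward $y$. It is also the value of an ordinary discounted problem on the same $N$ states, with discount factor $\gamma$ and rewards $(1-\gamma)y(i)+\gamma r_i(a)$.

The right side of (3.1) is a monotone contraction in $u$. Hence a vector satisfying (3.1) with $\ge$ lies above $J_\tau(y)$, and one satisfying it with $\le$ lies below. It follows that $J_\tau$ has property (2.2), and that $y\ge\rho\mathbf 1$ implies $J_\tau(y)\ge\rho\mathbf 1$.

The geometric distribution on $\{0,1,\dots\}$ with mean $\tau$ has moment generating function

$$\varphi(\xi)=\frac{1-\gamma}{1-\gamma e^\xi}=\frac1{1-\tau(e^\xi-1)}.$$

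We have $|e^\xi-1-\xi|\le\xi^2$ for $|\xi|\le1/4$, and $-\log(1-y)\le y+y^2$ for $|y|\le1/2$. These give

$$\log\varphi(\xi)\le\tau\xi+3\tau^2\xi^2,\qquad|\xi|\le1/(4\tau).\tag{3.2}$$

**LEMMA 3.1.** *Let $y$ be positive and suppose that $d(F(y),y)\le\eta$. Let $k$ be a positive integer with $4\eta\tau\sqrt k\le1$. Then*

$$d\big(J_\tau^j(y),F^{j\tau}(y)\big)\le10\,\eta\tau\sqrt k,\qquad0\le j\le k.$$

PROOF. Let $R(j,s)=\exp d(J_\tau^j(y),F^s(y))$. For $j,s\ge1$, we claim that

$$R(j,s)\le(1-\gamma)R(j-1,s)+\gamma R(j,s-1).\tag{3.3}$$

Indeed, by (3.1) and (2.2), the ratio of an entry of $J^j_\tau(y)$ to the same entry of $F^s(y)$ is at most the right side of (3.3). It is also at least $(1-\gamma)/R(j-1,s)+\gamma/R(j,s-1)$. By convexity, this is at least the reciprocal of the right side.

We next bound the boundary values. Clearly $R(0,s)\le e^{\eta s}$. Put $c=\varphi(\eta)\ge1$, so that $1-\gamma+\gamma ce^\eta=c$. Then $cy$ satisfies (3.1) with $\ge$. By the same convexity argument, $y/c$ satisfies it with $\le$. Hence $d(J_\tau(y),y)\le\log c$ and $R(j,0)\le\varphi(\eta)^j$.

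Let $\xi=1/(4\tau\sqrt k)$ and $\kappa=\eta/\xi\le1$. The functions

$$E_\pm(j,s)=\varphi(\pm\xi)^je^{\mp\xi s}$$

satisfy (3.3) with equality. We have $R(0,s)\le E_-(0,s)^\kappa$. Jensen's inequality gives $\varphi(\eta)\le\varphi(\xi)^\kappa$, so $R(j,0)\le E_+(j,0)^\kappa$. Since $E^\kappa\le1+\kappa E$ for $E>0$, the inequality

$$R\le1+\kappa(E_++E_-)$$

holds on the boundary. By induction on $j+s$, it holds everywhere.

Finally, (3.2) gives $E_\pm(j,j\tau)\le e^{3/16}<5/4$ for $j\le k$. Thus $\log R(j,j\tau)\le5\kappa/2$, as claimed. ■

At time $t$, Proposition 2.3 allows $\eta=K/t$. If $k\tau\le t$, the error in Lemma 3.1 is at most $10K/\sqrt k$, which does not depend on $t$. So the same number of discounted problems suffices on every time scale.

Let $\bar L=1+\lceil\log_2T\rceil$. Choose a tolerance $\beta\in(0,1/20]$ and an integer $k$ such that

$$\sqrt k\ge20\bar LK/\beta.\tag{3.4}$$

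If $T<3k$, ordinary dynamic programming is fast enough. Otherwise we use the following algorithm.

*Algorithm I.* (Input: $F,f,T,\rho,\beta,k$. Output: times $s_0<\dots<s_{kL}=T$ and vectors $u_0,\dots,u_{kL}$.)

1. Starting from $M=\lfloor T/k\rfloor$, halve and round up repeatedly, obtaining $1=M_0<M_1<\dots<M_L=M$ with $M_n=\lceil M_{n+1}/2\rceil$. Put $t_n=T-k(M-M_n)$ and $\tau_n=M_{n+1}-M_n$. For $0\le n<L$ and $0\le j\le k$, put $s_{kn+j}=t_n+j\tau_n$.
2. Obtain $u_0$ by applying $F$ to $x_0$ a total of $t_0$ times.
3. For $l=1,\dots,kL$, let $u_l=J_{s_l-s_{l-1}}(u_{l-1})$.

In steps 2 and 3, each evaluation of $F$ or $J_\tau$ may be rounded upward by at most $\rho\zeta$ in each entry, where $\zeta=\beta/(2k(L+2))$.

Since $\tau_n=\lfloor M_{n+1}/2\rfloor$ and $M_1=2$, the construction gives

$$L\le\bar L,\qquad k\le t_0<2k,\qquad t_1<3k,\qquad k\tau_n\le t_n,\qquad\tau_{n-1}\le\tau_n\le3\tau_{n-1}.\tag{3.5}$$

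**PROPOSITION 3.1.** *Under Assumption H or Assumption M, we have $d(u_l,x_{s_l})\le\beta$ for every $l$.*

PROOF. By Proposition 2.3 and (3.4)–(3.5), Lemma 3.1 applies to $y=x_{t_n}$ with $\tau=\tau_n$ and $\eta=K/t_n$. It gives

$$d\big(J_{\tau_n}^j(x_{t_n}),x_{t_n+j\tau_n}\big)\le10K/\sqrt k,\qquad0\le j\le k.$$

All computed entries are at least $\rho$, so each rounding moves a vector by at most $\zeta$ in the metric $d$. There are at most $k(L+2)$ roundings. Since $F$ and the maps $J_\tau$ are nonexpansive for $d$, the errors at worst add up. Their sum is at most $10LK/\sqrt k+k(L+2)\zeta\le\beta$. ■

Replacing a fixed horizon by a sum of memoryless ones is an established device. It was used for transition probabilities by Ross [16], for optimal stopping by Carr [6], and for stochastic control in [4]. The two-index recursion (3.3) is a multiplicative version of the argument of Crandall and Liggett [8], whose error bound is proportional to the length of the initial step. The new ingredient is §2. It shows that on each time scale this step is short compared with the scale, by a factor that does not depend on how rare the transitions are.

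**4. Approximation schemes.** All data are now rational and written in binary. The following is our main result.

**PROPOSITION 4.1.** *Consider a decision process with nonnegative rewards that satisfies Assumption H or Assumption M. Given $T$ and $\delta,\rho\in(0,1)$, the following can be computed deterministically in time polynomial in the size of the data, $\log T$, $\log(1/\rho)$, $1/\theta$ and $1/\delta$.*

(i) *A vector $\tilde V$ such that*

$$|\tilde V(i)-V_T(i)|\le\delta\,(V_T(i)+\rho),\qquad i=1,\dots,N.\tag{4.1}$$

(ii) *A description of a randomized policy for the horizon $T$ whose expected reward vector satisfies (4.1). This policy switches between stationary rules only polynomially many times, at times drawn independently of the chain.*

*For a game satisfying the same hypotheses, (i) reduces in polynomial time to approximating the values of $O(N^2\Lambda^2\bar L^3/(\theta\delta)^2)$ discounted games on $N$ states, each to polynomially many binary digits.*

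PROOF. (i) Take $\beta=\delta/20$ and the least $k$ satisfying (3.4). Let $\tilde V=u_{kL}-\rho\mathbf 1$. Proposition 3.1 and the inequality $e^\beta-1\le\delta$ give (4.1).

The numbers $\Lambda$, $K$ and $k$ are polynomially bounded, and step 3 solves $kL=O(N^2\Lambda^2\bar L^3/(\theta\delta)^2)$ discounted problems. We keep the computed entries on a grid of mesh $\rho\zeta/2$. They lie in $[\rho,\rho e^{\Lambda+1}]$, so they have polynomial length. The discount factors have $O(\log T)$ digits. For a decision process, each discounted problem is a linear program of polynomial size. For a game, it suffices to find each value within $\rho\zeta/4$, add $\rho\zeta/4$, and round up to the grid.

(ii) Take $\beta=\delta/(20\bar L)$, and a polynomially bounded $k$ that satisfies (3.4) and

$$\sqrt k\ge24K\big(\Lambda+\log(1/\beta)+2\big)/\beta.\tag{4.2}$$

Let $\gamma_l$ be the discount factor of the $l$th discounted problem, and let $\pi_l$ be an optimal stationary policy for it. Let $F^{\pi_l}$ be the affine map obtained from (2.1) by using $\pi_l$. Define $v_0=u_0$, and let $v_l$ solve

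$$v_l=(1-\gamma_l)v_{l-1}+\gamma_lF^{\pi_l}(v_l).\tag{4.3}$$

The map $v_{l-1}\mapsto v_l$ is nonexpansive for $d$, and it sends $u_{l-1}$ to $u_l$ up to rounding. Hence $d(v_l,u_l)\le l\zeta\le\beta$. By Proposition 3.1,

$$d(v_l,x_{s_l})\le2\beta,\qquad v_l\ge\rho\mathbf 1.\tag{4.4}$$

We now describe the policy. In the last $t_1<3k$ steps it acts optimally, by ordinary dynamic programming. For $n=L-1,\dots,1$, *stage $n$* consists of the $k\tau_n$ steps during which the remaining time falls from $t_{n+1}$ to $t_n$.

At the start of stage $n$ a counter is set to $l=k(n+1)$. The following round is then repeated. With probability $1-\gamma_l$, the counter decreases by one and no time passes. Otherwise, one step is made using $\pi_l$. The rounds stop when the stage is complete or the counter reaches $k(n-1)$. In the second case the stage is finished with a fixed stationary rule.

Fix the state $i$ at the start of stage $n$. Let $l^*$ be the final value of the counter. Let $Y$ be the reward collected until the rounds stop, plus $v_{l^*}$ evaluated at the state then occupied. The number of rounds is bounded, so (4.3) and optional stopping give

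$$EY=v_{k(n+1)}(i).$$

Let $Y'$ be the reward collected in the whole stage, plus $x_{t_n}$ evaluated at its final state. Then $EY'=\Pi_n(x_{t_n})(i)$, where $\Pi_n$ is the affine map with nonnegative coefficients that describes the stage.

Put $m=\lfloor\beta k/K\rfloor$, so that $\beta k/(2K)\le m<k$. The numbers of steps allotted to the successive counter values are independent geometric variables, with means $\tau_n$ or $\tau_{n-1}$.

- If $l^*>kn+m$, the sum of the first $k-m$ of them exceeds its mean by at least $m\tau_n$.
- If $l^*<kn-m$, the sum of the first $k+m$ falls short of its mean by at least $m\tau_{n-1}\ge m\tau_n/3$.

We apply Markov's inequality and (3.2) with $\xi=\pm1/(4\tau_n\sqrt k)$, and then (4.2). This gives

$$P(|l^*-kn|>m)\le2e^{3/8}e^{-m/(12\sqrt k)}\le\beta e^{-\Lambda}/2.$$

Suppose instead that $|l^*-kn|\le m$. Then the rounds stopped because the stage was complete. By (2.9) and (3.5), consecutive vectors $x_{s_l}$ are within $K/k$ of each other in the metric $d$. So (4.4) gives $d(v_{l^*},x_{t_n})\le3\beta$, and hence $|Y-Y'|\le4\beta Y$.

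In all cases $0\le Y,Y'\le3\rho e^\Lambda$. Since $EY\ge\rho$, we obtain

$$|EY-EY'|\le4\beta\,EY+\tfrac32\beta\rho\le\tfrac{11}2\beta\,EY.$$

Thus $|\log(EY'/EY)|\le8\beta$, and (4.4) gives $d(\Pi_n(x_{t_n}),x_{t_{n+1}})\le10\beta$.

Each $\Pi_n$ is nonexpansive for $d$. Therefore $\Pi_{L-1}\circ\dots\circ\Pi_1(x_{t_1})$ is within $10\beta L\le\delta/2$ of $x_T$. This vector is the expected reward of the policy plus $\rho\mathbf 1$, which proves (4.1). The policy switches $O(kL)$ times. ■

When the value increases with the horizon, the threshold can be removed.

**COROLLARY 4.1.** *For decision processes with nonnegative rewards and $F(f)\ge f$, every entry of $V_T$ can be computed with relative error $\delta$ in time polynomial in the size of the data, $\log T$ and $1/\delta$. This covers the largest and the smallest probability of reaching a set within $T$ steps, in every finite decision process.*

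PROOF. The support of $F(x)$, for $x\ge0$, depends only on the support of $x$. The supports of the $V_t$ increase, so they are constant for $t\ge N$. For $T>N$, the zero entries of $V_T$ are thus those of $V_N$, and $V_T\ge V_N$. Compute $V_N$ exactly. Then apply Proposition 4.1 with $\delta/2$ in place of $\delta$, and with $\rho$ no larger than any positive entry of $V_N$. For reachability, make the target absorbing, let $f$ be its indicator and let $r=0$. ■

We next consider a decision process in continuous time, with generator rows $q_{ij}(a)$, reward rates $r_i(a)\ge0$ and terminal reward $f\ge0$. By [13], its optimal value $v(t)$ is the solution of

$$\dot v=A(v),\qquad v(0)=f,\qquad A_i(x)=\operatorname*{opt}_a\Big\{r_i(a)+\sum_jq_{ij}(a)x(j)\Big\}.$$

**COROLLARY 4.2.** *For every such process and every rational $T>0$, each $v_i(T)$ can be computed within $\delta(v_i(T)+\rho)$ in time polynomial in the length of the data (including $T$), $\log(1/\rho)$ and $1/\delta$.*

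PROOF. Let $q>0$ bound the total jump rates, and let $b=\|A(f)\|$. Choose an integer $n$ of polynomial length such that $h=T/n$ satisfies $qh\le1/2$ and $qbhT\le\delta\rho/4$. Then $F=I+hA$ has the form (2.1) and satisfies Assumption H with $\theta=1/2$.

By nonexpansiveness, the Euler polygons with step at most $h$ have speed at most $b$. The same is true of their limit $v$. Since $A$ is $2q$-Lipschitz, $\|v(s+h)-F(v(s))\|\le qbh^2$. Hence $\|v(T)-F^n(f)\|\le qbhT\le\delta\rho/4$. Now apply Proposition 4.1 to the horizon $n$, with $\delta/2$ in place of $\delta$. ■

Finally, we return to the nonstationary chains of [19].

**COROLLARY 4.3.** *Consider the class of all Markov chains whose one-step probabilities satisfy $\underline p_{ij}\le p_{ij}(t)\le\overline p_{ij}$ at all times. Suppose that the class is nonempty and that $\underline p_{ii}\ge\theta>0$ for every $i$. Then the maximum and the minimum of $P(X(T)=j\mid X(0)=i)$ over the class can be computed with the accuracy and in the time stated in Proposition 4.1(i).*

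PROOF. These extrema are the values (2.1) with $r=0$ and with $f$ the indicator of $j$. The actions at a state are the vertices of its polytope of admissible rows. There may be exponentially many of them, but $F$ is evaluated by linear programming. The discounted problem (3.1) also becomes a linear program of polynomial size once the optimization over each row is replaced by its dual. ■

The holding assumption here is stronger than the aperiodicity assumption of [19]. In exchange, the unspecified constants of that paper are replaced by the best possible ones, to any prescribed relative accuracy above the threshold $\rho$.

In discrete time, the closest earlier result is due to Tseng [18]. His running times are logarithmic in the horizon, but they rest on contraction hypotheses and deteriorate as the contraction factor approaches one. In continuous time, the approximation methods of [14] and [9] use a number of steps that grows at least linearly with the product of the horizon and the largest rate. The exact threshold problem for time-bounded reachability was shown in [12] to be decidable subject to Schanuel's conjecture. We know of no earlier fully polynomial scheme for the problems of Corollaries 4.1 and 4.2.

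For games, a recent preprint [1] gives polynomial time approximation algorithms for infinite horizon values. Any algorithm that approximates discounted values in time polynomial in the input length and the number of digits turns our reduction into an approximation scheme for finite horizon games under Assumption H or M. None of our statements depends on [1].

**5. Limits of the approximation.** We close by showing that the form of Proposition 4.1 is essentially forced.

**PROPOSITION 5.1.** *Unless P = NP, the following hold for decision processes with nonnegative rewards.*

(i) *Without Assumptions H and M, no polynomial time algorithm achieves (4.1), even for $\delta=\rho=1/100$. Under Assumption H, the dependence on $1/\theta$ cannot be replaced by a polynomial in $\log(1/\theta)$.*

(ii) *The dependence on $1/\delta$ cannot be replaced by a polynomial in $\log(1/\delta)$, either under Assumption M or under Assumption H with $\theta=1/2$.*

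PROOF. We use the encoding of truth assignments by residues from [17]. Given a 3-CNF formula with $n$ variables and $m$ clauses, assign the first $n$ primes to the variables, and let $P$ be their product. An integer $s$ makes a variable true if the corresponding prime divides $s$. Every assignment arises from some $s\in\{0,\dots,P-1\}$. Whether $s$ satisfies a clause $C$ depends only on $s$ modulo $q_C$, the product of the primes of $C$. The numbers $q_C$ are polynomially bounded.

(i) For each clause take a deterministic cycle of length $q_C$. Give terminal reward 1 to the residues that satisfy the clause, and 0 to the others. Add an initial state with terminal reward 0. There the controller may wait, or jump to residue 0 of a uniformly chosen cycle.

With $r=0$ and $T=P$, the maximal value at the initial state is the largest fraction of clauses that can be satisfied simultaneously. It is NP-hard to distinguish the case where this fraction is 1 from the case where it is at most $0.9$ [10]. This proves the first statement.

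Mixing every transition with a holding probability $\theta=1/(100T)$ changes the value by at most $T\theta=1/100$. This proves the second.

(ii) In the original process of (i), use the rewards $1+\sum_jp_{ij}(a)f(j)-f(i)\ge0$ and the terminal reward zero. Assumption M then holds, and the value at the initial state increases by exactly $T$. The choice $\delta=1/(100T)$ separates the two cases.

Under Assumption H, the phase on a cycle is soon forgotten. We use a slowly decaying quantity $y\in[0,1]$ as a clock instead. For a nonempty closed discrete set $G\subset\mathbb R$, let

$$e_G(y)=\max_{c\in G}(2cy-c^2)=y^2-\operatorname{dist}(y,G)^2.$$

Then $e_{G\cup G'}=\max\{e_G,e_{G'}\}$. If $G=a+2b\mathbb Z$ and $G'=G+b$, a direct calculation gives

$$\max\{e_G,e_{G'}\}=e_{a+b\mathbb Z},\qquad\tfrac12(e_G+e_{G'})+\tfrac14b^2=e_{a+b/2+b\mathbb Z}.\tag{5.1}$$

(A similar doubling underlies the approximation of $y^2$ in [21].) For $1\le b<2$, each of $e_G$ and $e_{G'}$ is, on $[0,1]$, the maximum of two affine functions with slopes at most 6 in absolute value.

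Let $G_C=\{s/P: s\in\mathbb Z\text{ satisfies }C\}$, a union of at most $q_C$ arithmetic progressions. By repeated use of (5.1), the function

$$\phi(y)=\frac12\Big(\frac1m\sum_Ce_{G_C}(y)-y^2\Big)=-\frac1{2m}\sum_C\operatorname{dist}(y,G_C)^2$$

is computed on $[0,1]$ by an acyclic circuit of polynomial size $S$. Its inputs are affine functions of $y$ and the function $-y^2$. Each gate takes a maximum, or a convex combination plus a nonnegative constant. Every node $g$ computes a 6-Lipschitz function $\phi_g$.

If the formula is satisfiable, then $\max_{[0,1]}\phi=0$. Otherwise, a multiple of $1/P$ nearest to $y$ violates some clause, and so $\max_{[0,1]}\phi\le-1/(8mP^2)$.

We turn the circuit into a maximizing decision process. Let $1/\epsilon$ be a large integer and let $y_t=(1-\epsilon)^t$.

- An input $\alpha y+\alpha'$ is a state with terminal reward $\alpha+\alpha'$. With probability $\epsilon$ it leaks to an absorbing state with terminal reward $\alpha'$. Its value is $\alpha y_t+\alpha'$.
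- The input $-y^2$ is built in the same way, with leak probability $1-(1-\epsilon)^2$.
- A gate $g$ is a state with terminal reward $\phi_g(1)$ that holds with probability $1/2$. Otherwise it moves to one of its arguments, chosen by the controller at a maximum gate and according to the weights at the other gates. Its reward per step is half its additive constant.

Suppose that the values of the arguments of a gate are within $E$ of their functions of $y_t$, for all $t$. Since $|y_{t+1}-y_t|\le\epsilon$, induction on $t$ shows that the value of the gate is within $E+12\epsilon$ of $\phi_g(y_t)$. The value of the output is therefore within $12S\epsilon$ of $\phi(y_t)$.

Finally, add a gate that copies the output, and give it the extra action of waiting. Its value is nondecreasing in $t$. It is at least the value of a plain copy, and at most the running maximum of the value of the output. For $T=\epsilon^{-2}$, the points $y_0,\dots,y_T$ are $\epsilon$-dense in $[0,1]$. So the value of this state at horizon $T$ is $\max_{[0,1]}\phi+O(S\epsilon)$.

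Adding a constant to all terminal rewards makes them nonnegative, and Assumption H holds with $\theta=1/2$. Taking $\epsilon$ and $\delta$ to be small multiples of $1/(SmP^2)$ decides satisfiability. Both $\log T$ and $\log(1/\delta)$ are polynomially bounded. ■
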